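# The Space Needed to Unlearn Linear Separators in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deleting examples from a classifier trained on linearly separable data, without keeping the data. In the ticketed model of Ghazi et al., the server and each user hold a short string, and a deletion request must reproduce the result of retraining. We ask whether some choice of learner makes polylogarithmic strings sufficient in every fixed dimension. The answer is no. In dimension 255, every scheme needs $n^{\Omega(1)}$ bits on $n$ examples, even if it is randomized, unlearns only approximately, and outputs arbitrary functions. The hard instances come from class field towers. For schemes that output halfspaces, we show that the space is $n^{1-\Theta(1/d)}$ in every fixed dimension $d\ge 7$, and polylogarithmic for $d\le 3$.

## 1 Introduction

Machine unlearning (Cao and Yang, 2015) is the task of updating a model so that it looks as if some training examples had never been seen. Retraining achieves this, but requires storing the whole dataset. Ghazi et al. (2023) asked when much less space suffices. They introduced *tickets*: short strings that users receive at training time and hand back when they ask to be deleted.

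The main known technique applies to classes with small mergeable summaries, such as thresholds, parities and intersection-closed classes. Linear separators have no such summaries. On the negative side, Cherapanamjeri et al. (2025) prove lower bounds for deciding whether the surviving data is realizable. A learner that is promised separable data has more freedom than such a tester. It may choose whichever consistent classifier is easiest to unlearn, and that classifier need not be a halfspace.

In this paper we determine whether this freedom is enough for linear separators. It is enough in up to three dimensions, and it fails in a larger fixed dimension.

| Scheme | Dimension | Space | Reference |
|---|---|---|---|
| *upper bounds* | | | |
| exact, proper | $d\le 3$ | polylogarithmic | Theorem 2.3 |
| exact, proper | $d\ge 4$ | $\tilde O(n^{1-1/(d-2)})$ | Theorem 2.3 |
| *lower bounds* | | | |
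| approximate, proper | $d\ge 7$ | $\Omega(n^{1-1/\lfloor (d-3)/2\rfloor})$ | Theorem 2.4 |
| approximate, any output | $d\ge 255$ | $n^{\Omega(1)}$ | Theorem 4.5 |

*Table 1: Results for separable data in fixed dimension. Here $\tilde O$ hides powers of $\log(n|X|)$.*

**Problem definition.** Let $X\subset\mathbb R^d$ be finite, and let $\mathcal H$ be the class of halfspaces on $X$. A dataset $S$ is a sequence of at most $n$ examples from $X\times\{+,-\}$ that is consistent with some member of $\mathcal H$. A *ticketed scheme* consists of two procedures.

- $\mathsf{Learn}(S)$ returns a classifier $X\to\{+,-\}$, a central string $\mathsf{aux}$, and one ticket per example.
- $\mathsf{Unlearn}$ receives a subsequence $S_I$, the tickets of $S_I$, and $\mathsf{aux}$. It returns a classifier.

The *space* $s$ is the largest length of $\mathsf{aux}$ or of a ticket. As in Ghazi et al., there is one request, it may be empty, and $\mathsf{Unlearn}$ has no other access to the trained classifier. Running time is not restricted. A scheme is *space-efficient* if $s=\mathrm{poly}(\log n,\log|X|,\log|\mathcal H|)$.

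A scheme is *proper* if its classifiers lie in $\mathcal H$. It is *exact* if it is deterministic, $\mathsf{Learn}(S)$ is consistent with $S$, and $\mathsf{Unlearn}$ returns the same classifier as $\mathsf{Learn}(S\setminus S_I)$.

An *approximate* scheme may use private and shared coins free of charge. With $\delta=1/20$, it must satisfy two conditions for all $S$ and $I$:

1. $\mathsf{Learn}(S)$ is consistent with $S$ with probability at least $1-\delta$.
2. The classifiers returned by $\mathsf{Unlearn}$ and by $\mathsf{Learn}(S\setminus S_I)$ are within total variation distance $\delta$.

Every exact scheme is approximate. Throughout, constants may depend on $d$, and a *word* is $O(\log(n|X|))$ bits.

**Technical contributions.** Section 2 treats proper schemes. We choose a learner whose search over directions has only logarithmically many possible outcomes under deletions, and we give a lower bound of the same form as the resulting upper bound.

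Our main result is the lower bound for all learners. Ghazi et al. require exact proper schemes and name the relaxation of these requirements as an important direction. We show that for linear separators, relaxing both still leaves polynomial space. Section 3 reduces this to the existence of a certain set system. Section 4 builds that system from halfspaces in constant dimension.

## 2 Proper Schemes

We use the following subroutine, proved in Appendix B.

**Lemma 2.1.** *Consider systems of at most $n$ weak linear inequalities in $r$ variables, drawn from a fixed family of size $|X|^{O(1)}$. The systems need not be feasible. There is a deterministic ticketed scheme that returns the minimum-norm solution of the surviving inequalities, or reports that none exists. It uses $\mathrm{polylog}(n)$ words if $r\le2$, and $O(n^{1-1/(r-1)})$ words if $r\ge3$.*

A separator has $d+1$ coefficients. We remove two of them by a search over directions. Daumé et al. (2012) search over the normal direction to learn planar separators with little communication. Here the search follows an order fixed in advance, so that its outcome depends only on the surviving data.

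**The learner.** Write a separator as $(u,\theta)$, where $u\in\mathbb R^2$ holds its first two coefficients and $\theta\in\mathbb R^{d-1}$. Every member of $\mathcal H$ has a strict representative in which $u$ is a unit vector. List one such $u$ for each member, and add directions until their number $M=|X|^{O(1)}$ is a power of two. Call them $u_0,\dots,u_{M-1}$ in cyclic order.

An index $j$ is *feasible* for $S$ if some $(u_j,\theta)$ strictly separates $S$. By finiteness there is a $\gamma>0$ such that every feasible index admits a separator with slack at least $\gamma$ on each example. Feasibility of $j$ is therefore a system of weak inequalities in $\theta$, one per example.

Rank the indices by the largest power of two dividing them, higher powers first. Index $0$ comes first, and ties are broken by value. The learner takes the first feasible index $j(S)$, together with the minimum-norm solution $\theta$ of its system.

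**Lemma 2.2.** *For each dataset $S$, the index $j(S')$ takes at most $2(\log_2M+1)$ values over all $S'\subseteq S$.*

*Proof.* The strict separators of $S'$ form an open convex cone, and so does their projection to $\mathbb R^2$. Hence the indices feasible for $S'$ form a cyclic interval. This interval contains $j(S)$.

Let $j=j(S')\neq0$ be an odd multiple of $2^i$. Walk from $j(S)$ to $j$ inside the interval. Suppose the walk visits another multiple of $2^i$. The last such multiple before $j$ is divisible by $2^{i+1}$, so it outranks $j$, a contradiction. Thus $j$ is the first multiple of $2^i$ on the walk. It is determined by $i$ and the direction of the walk. ∎

**Theorem 2.3.** *For every finite $X\subset\mathbb R^d$ there is an exact proper scheme with space $\mathrm{polylog}(n|X|)$ if $d\le3$, and $\tilde O(n^{1-1/(d-2)})$ if $d\ge4$.*

*Proof.* Store the $O(\log|X|)$ indices of Lemma 2.2 in $\mathsf{aux}$, and run Lemma 2.1 with $r=d-1$ for each. After a request, the first stored index whose system is feasible is $j(S\setminus S_I)$. Lemma 2.1 also supplies its $\theta$. ∎

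No proper learner does much better in high dimension. We prove the following in Appendix A.

**Theorem 2.4.** *Let $d\ge7$. For every large $n$ there is a set $X\subset\mathbb R^d$ of $O(n)$ points on which every approximate proper scheme has space $\Omega(n^{1-1/\lfloor(d-3)/2\rfloor})$.*

## 3 Schemes with Arbitrary Output

### 3.1 Overview

An improper learner can correct its classifier on any few points it chooses. The only restriction we can use is that the classifier has a short description, because $\mathsf{Unlearn}$ must reproduce it from $\mathsf{aux}$ on the empty request.

Short classifiers generalize (Blumer et al., 1987). Suppose the surviving positive examples are a random half of a *block* of $T\gg s$ points. Then the learner labels nearly all of the block positive. In particular it labels a random omitted point $z$ positive, unless $z$ is a negative example. So the label of $z$ reveals one bit about the surviving data.

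We need many blocks that can be left behind by deleting from one small set of positive examples, each with its own point $z$. The tickets of that small set must then carry all of these bits. We also need the survivors to hide which omitted point is $z$. The following definition provides both.

**Definition 3.1.** A *punctured system* for $\mathcal H$ with parameters $(T,N,m)$ consists of a partition of $X$ into $T$ *slots* and a finite set $\mathcal F$ of *blocks*. Each block $f$ has one point $x_t(f)$ in each slot $t$. For every slot $e$, at least half of $\mathcal F$ is covered by disjoint sets of $N$ blocks, called *$e$-bundles*. Each $e$-bundle $\mathcal B$ has two properties:

- **(a)** The $N$ points $x_e(f)$, $f\in\mathcal B$, are distinct.
- **(b)** Some $h\in\mathcal H$ has at most $m$ positive points, has none in slot $e$, and is positive on $x_t(f)$ for all $f\in\mathcal B$ and all $t\ne e$.

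### 3.2 The Reduction

We use a biased form of the standard lower bound for indexing.

**Lemma 3.2.** *Let $b_1,\dots,b_N$ be independent Bernoulli$(p)$ bits, independent of a random variable $Z$. Let $Y$ take at most $2^H$ values, and let each bit $a_i$ be computed from $(Y,Z)$ and fresh coins. Put*
$$\gamma_i=\Pr[a_i=1\mid b_i=1]-\Pr[a_i=1\mid b_i=0].$$
*If the $\gamma_i$ have average at least $\gamma>0$, then $H\ge2p(1-p)^2\gamma^2N$.*

*Proof.* By independence and data processing,
$$H\ge I(b_1,\dots,b_N;Y\mid Z)\ge\sum_iI(b_i;Y,Z)\ge\sum_iI(b_i;a_i).$$
The law of $a_i$ given $b_i=1$ is at total variation distance $(1-p)|\gamma_i|$ from the law of $a_i$. Pinsker's inequality gives $I(b_i;a_i)\ge2p(1-p)^2\gamma_i^2$. Now apply convexity of the square. ∎

**Lemma 3.3.** *Suppose $\mathcal H$ has a punctured system with parameters $(T,N,m)$, where $m\ge1$. If $n\ge|X|$, every approximate scheme has space*
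$$s\ge\min\left\{\frac{T}{2^{11}}-11,\ \frac{N}{16m^2}-1\right\}.$$

*Proof.* Assume $s+11\le T/2^{11}$, and put $p=1/(4m)$. We always list the positive examples first and then the negative ones, each in a fixed order on $X$.

For a block $f$, a set of slots $\sigma$ and a set $Q\subseteq X$, let $R(f,\sigma,Q)$ consist of the positive examples $\{x_t(f):t\in\sigma\}$ and the negative examples $Q$.

**The instance.** Choose a uniform slot $e$, a uniform $e$-bundle $\{f_1,\dots,f_N\}$, and a uniform set $\sigma\subseteq[T]\setminus\{e\}$. Let $D$ be the positive set of the concept that (b) assigns to this bundle. Form $Q$ by including each point of $X\setminus D$ independently with probability $p$. The dataset $S$ has positive examples $D$ and negative examples $Q$, so it is realizable.

Let $z_i=x_e(f_i)$, and let $b_i$ indicate whether $z_i\in Q$. Let $Z$ consist of $e$, the bundle, $\sigma$ and the shared coins. By (a) and (b), the $b_i$ are independent Bernoulli$(p)$ bits, independent of $Z$.

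Let $Y$ consist of $\mathsf{aux}$ and the tickets of $D$. It takes at most $2^{(m+1)(s+1)}$ values. From $(Y,Z)$ we can run $\mathsf{Unlearn}$ on the request that leaves $R(f_i,\sigma,Q)$. Set $a_i=1$ if the result labels $z_i$ negative.

If $b_i=1$, then $z_i$ is a surviving negative example. Therefore
$$\Pr[a_i=1\mid b_i=1]\ge1-2\delta.\tag{3.1}$$

**The case $b_i=0$.** Take $i$ uniform, write $f=f_i$, and condition on $b_i=0$. Run $\mathsf{Learn}$ on $R=R(f,\sigma,Q)$, then run $\mathsf{Unlearn}$ on the empty request, and call the result $g$. Let $E$ be the event that $R$ is realizable, $g$ is consistent with $R$, and $g(x_e(f))=-$.

We pass from the classifier defining $a_i$ to $\mathsf{Learn}(R)$, discard the event that $\mathsf{Learn}(R)$ is inconsistent, and pass to $g$. Each step costs $\delta$, so
$$\Pr[a_i=1\mid b_i=0]\le\Pr[E\mid b_i=0]+3\delta.\tag{3.2}$$

Compare the conditional law of $(e,f,\sigma,Q)$ with a *reference law* in which all four are independent. There $e$, $f$ and $\sigma$ are uniform, and $Q$ contains each point of $X$ with probability $p$. For each $e$, our law is obtained from the reference law by three successive conditionings:

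- $f$ lies in an $e$-bundle;
- $e\notin\sigma$;
- given $(e,f)$, the set $Q$ avoids the at most $m+1$ points of $D\cup\{x_e(f)\}$.

Each event has probability at least $1/2$. So our law has density at most $8$ with respect to the reference law.

Under the reference law, fix $f$, $Q$ and all coins. Then $g$ belongs to a fixed family of fewer than $2^{s+1}$ functions, one for each value of $\mathsf{aux}$. A function that is negative on $\nu$ points of the block $f$ fits the positive examples with probability $2^{-\nu}$ over $\sigma$. By a union bound, except with probability $2^{-11}$, every member of the family that fits them has $\nu\le s+11$.

Since $e$ is independent of $(\sigma,g)$, the reference probability of $E$ is at most $2^{-11}+(s+11)/T\le2^{-10}$. Hence $\Pr[E\mid b_i=0]\le2^{-7}$.

**Conclusion.** By (3.1) and (3.2), the average gap is at least $1-5\delta-2^{-7}>0.7$. Since $p\le1/4$, Lemma 3.2 gives
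$$2m(s+1)\ge(m+1)(s+1)\ge\frac{pN}{2}=\frac{N}{8m}.\qquad∎$$

## 4 A Punctured System in Fixed Dimension

We need a system in which both $T$ and $N/m^2$ are polynomially large in $|X|$.

Without the geometric requirement, a design in the sense of Nisan and Wigderson (1994) would do. Let a block be a string of length $k$, and let slot $t$ display its restriction to a set $A_t$. Suppose these sets have small pairwise intersections. Overwriting the string on $A_e$ then produces many different points in slot $e$ and few in any other slot.

We reproduce this behavior with a constant number of real coordinates. A string will be the residue of a single algebraic integer, and restriction will be multiplication.

### 4.1 Arithmetic Tools

We use two published results.

**Class field towers** (Golod and Shafarevich, 1964; for prescribed splitting see Tsfasman and Vlăduţ, 2002). *There is a real quadratic field in which $2$ splits and which has an infinite unramified pro-$2$ extension where both real places and both primes above $2$ split completely.*

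Taking subfields gives a constant $\rho\ge1$ with the following property. For every power of two $k\ge4$, there is a totally real field $K$ of degree $k$, with discriminant at most $\rho^k$, in which $2$ splits completely.

**Transference** (Banaszczyk, 1993). *For a full-rank lattice in $\mathbb R^k$, the Euclidean covering radius times the length of a shortest nonzero dual vector is at most $k$.*

Fix such a field $K$, with ring of integers $\mathcal O$. Its $k$ real embeddings make $\mathcal O$ a lattice in $\mathbb R^k$, with coordinatewise multiplication. We use the averaged norms
$$\|x\|_1=\frac1k\sum_i|x_i|,\qquad\|x\|_2=\Big(\frac1k\sum_ix_i^2\Big)^{1/2}.$$
We need four facts.

- **(F1)** $\|xy\|_1\le\|x\|_2\|y\|_2$, by Cauchy–Schwarz. Also $\|x\|_2\ge\|x\|_1\ge1$ for nonzero $x\in\mathcal O$, by the AM–GM inequality, since $\prod_ix_i$ is a nonzero integer.
- **(F2)** If $q$ is a power of two, then $\mathcal O/q\mathcal O\cong(\mathbb Z/q)^k$ as rings. This follows from complete splitting and the Chinese remainder theorem.
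- **(F3)** For each integer $a\ge1$, every residue modulo $a\mathcal O$ has a representative with $\|x\|_2\le\rho a$.
- **(F4)** In a normed space of dimension $L$, a ball of radius $R$ contains at most $(2R/\Delta+1)^L$ points at pairwise distance at least $\Delta$. This is the usual volume bound.

For (F3), the dual lattice of $\mathcal O$ is the inverse different. Its nonzero elements have field norm at least $\rho^{-k}$ in absolute value, and hence Euclidean length at least $\sqrt k/\rho$. By transference, $\mathcal O$ has covering radius at most $\rho$ in $\|\cdot\|_2$. Now scale by $a$.

### 4.2 The Basic Construction

Let $B$ be a constant power of two, chosen in Section 4.4, and put $q=B^{20}$. By (F2), we view residues modulo $q$ as strings of length $k$.

**Slots.** Split $[k]$ into $k/4$ groups of four, and consider the sets that contain one element from each group. By Hoeffding's inequality, a fixed such set meets a uniformly random one in more than $k/14$ elements with probability at most
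$$\exp\Big(-\frac{2(k/14-k/16)^2}{k/4}\Big)=\exp(-k/1568).$$
A greedy choice gives sets $A_1,\dots,A_T$ with
$$|A_t|=k/4,\qquad|A_t\cap A_e|\le k/14\ \ (t\ne e),\qquad \exp(k/1568)\le T\le2^{k/2}.$$
Let $\chi_t\in\mathcal O/q\mathcal O$ be the indicator string of $A_t$.

**Digits.** For $g=(g_0,\dots,g_{19})\in\mathcal O^{20}$, write $[g]=\sum_jB^jg_j\bmod q$. Applying (F3) with $a=B$ twenty times shows that every residue equals $[g]$ for some $g$ with all $\|g_j\|_2\le\rho B$.

Let $G_e$ contain one such $g$ for each residue supported on $A_e$. Then $|G_e|=q^{k/4}$.

Using (F3) with $a=q$, choose $c_t=(c_{t,0},\dots,c_{t,19})\in\mathcal O^{20}$ and $u_t\in\mathcal O$ such that
$$c_{t,j}\equiv\chi_tB^j,\qquad u_t\equiv1-\chi_t\pmod q,\qquad\|c_{t,j}\|_2,\ \|u_t\|_2\le\rho q.$$
Writing $\langle g,c\rangle=\sum_jg_jc_j\in\mathcal O$, we obtain
$$\langle g,c_t\rangle\equiv\chi_t\,[g]\pmod q.\tag{4.1}$$
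So a linear form in twenty variables restricts the string $[g]$ to $A_t$. The digits are small, so the value of the form has few possibilities once its residue is known.

**Blocks.** Consider the lattice
$$\mathcal L=\{f=(f_1,f_2)\in\mathcal O^{20}\times\mathcal O^{20}:[f_2]=0\}\subset\mathbb R^{40k},$$
with the norm
$$\|f\|=\max_j\ \max\Big\{\frac{\|f_{1,j}\|_2}{\rho B},\ \frac{\|f_{2,j}\|_1}{\rho^2qB}\Big\}.$$
The blocks are $\mathcal F=\{f\in\mathcal L:\|f\|\le1\}$. The point of block $f$ in slot $t$ is
$$x_t(f)=\big(t,\ \langle f_1,c_t\rangle,\ \langle f_2,c_t\rangle\big).$$
Let $X$ be the set of all these points.

**Concepts.** For a slot $e$ and $f\in\mathcal L$, let
$$D(e,f)=\{(t,y_1,y_2)\in X:\ t\ne e,\ \ y_2-u_ey_1=\langle f_2-u_ef_1,\,c_t\rangle\}.$$

### 4.3 Structural Analysis

We show that the sets $D(e,f)$ are halfspaces, that they are small, and that they contain large bundles outside slot $e$.

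**Lemma 4.1.** *There is an injection $X\to\mathbb R^{255}$ under which every $D(e,f)$ is the positive set of a halfspace.*

*Proof.* Fix one embedding $K\subset\mathbb R$. To the point $(t,y_1,y_2)$ associate the vector $v=(c_t,y_1,y_2)\in\mathbb R^{22}$. Map the point to $t$, $t^2$ and the $253$ products $v_iv_j$ with $i\le j$. The products determine $v$ up to sign, and $t$ determines $c_t\ne0$. So the map is injective.

The equation defining $D(e,f)$ has the form $\ell(v)=0$ for a linear form $\ell$. Since $X$ is finite, for large $\Lambda$ the inequality
$$(t-e)^2-\tfrac12-\Lambda\,\ell(v)^2>0$$
holds exactly on $D(e,f)$. Its left side is affine in the $255$ coordinates. ∎

**Lemma 4.2.** *Every $D(e,f)$ has at most $m=T\,q^{k/14}(41\rho^2B)^k$ points.*

*Proof.* Fix $t\ne e$. Take two points of $D(e,f)$ in slot $t$, and let $\Delta_1,\Delta_2$ be the differences of their coordinates $y_1,y_2$. Then $\Delta_2=u_e\Delta_1$.

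By (4.1), the residue of $\Delta_1$ is supported on $A_t$. By (4.1) and the definition of $\mathcal L$, we have $\Delta_2\equiv0$. Hence $(1-\chi_e)\Delta_1\equiv0$, and the residue of $\Delta_1$ is also supported on $A_e$. So the values of $y_1$ fall into at most $q^{k/14}$ residue classes.

By (F1), every point of $X$ has $\|y_1\|_1\le20\rho^2Bq$, and distinct elements of one class are at distance at least $q$ in this norm. By (F4), each class contributes at most $(40\rho^2B+1)^k$ values. Finally, $y_1$ determines $y_2$. Summing over the slots proves the lemma. ∎

**Lemma 4.3.** *Let $N=\lceil q^{k/4}/(2\cdot5^{40k})\rceil$. For each slot $e$, at least half of $\mathcal F$ is covered by disjoint sets of $N$ blocks that satisfy (a) and (b) of Definition 3.1.*

*Proof.* Let $W=\{(g,u_eg):g\in G_e\}$. For $g\in G_e$ we have $[u_eg]=(1-\chi_e)[g]=0$ and $\|u_eg_j\|_1\le\rho^2qB$. Thus $W\subseteq\mathcal F$.

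Take any $f\in\mathcal L$ and any set of blocks contained in $f+W$. By (4.1), the residues $\langle g,c_e\rangle\equiv[g]$ are distinct for $g\in G_e$, which gives (a). Adding an element of $W$ to $f$ leaves $f_2-u_ef_1$ unchanged. So the points of these blocks outside slot $e$ all lie in $D(e,f)$. Lemmas 4.1 and 4.2 now give (b).

It remains to find disjoint sets of this kind. Let $\mathcal F_2=\{f\in\mathcal L:\|f\|\le2\}$. By (F4), a maximal subset of $\mathcal F_2$ with pairwise distances at least $1$ has at most $5^{40k}$ elements. The translates of $\mathcal F$ by these elements cover $\mathcal F_2$. Hence $|\mathcal F_2|\le5^{40k}|\mathcal F|$.

Suppose the set $U$ of uncovered blocks has $|U|\ge|\mathcal F|/2$. Subtraction maps $U\times W$ into $\mathcal F_2$. So some $f\in\mathcal F_2$ satisfies
$$|(f+W)\cap U|\ge\frac{|U||W|}{|\mathcal F_2|}\ge\frac{q^{k/4}}{2\cdot5^{40k}}.$$
Take $N$ of these blocks as a new bundle, and repeat. ∎

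### 4.4 Complexity Analysis

**Lemma 4.4.** *The constant $B$ can be chosen so that $N/m^2\ge2^k$ and $|X|\le C^k$, where $C$ does not depend on $k$.*

*Proof.* We have $B=q^{1/20}$, $T^2\le2^k$ and $\frac14-\frac2{14}-\frac2{20}=\frac1{140}$. Therefore
$$\frac N{m^2}\ge\left(\frac{q^{1/140}}{4\cdot5^{40}(41\rho^2)^2}\right)^k.$$
Choose $B$ so that the base is at least $2$. By (F1) and (F4),
$$|X|\le T|\mathcal F|\le2^{k/2}(2\rho B+1)^{20k}(2\rho^2qB+1)^{20k}.\qquad∎$$

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. For every $d\ge255$ and every large $n$, there is a set $X\subset\mathbb R^d$ of at most $n$ points on which every approximate ticketed scheme, proper or not, has space $\Omega(n^c)$.*

*Proof.* Let $k$ be the largest power of two with $C^k\le n$, so that $k>\ln n/(2\ln C)$. Lemmas 4.1–4.4 give a punctured system for halfspaces with $|X|\le n$ and
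$$N/m^2\ge T\ge\exp(k/1568)\ge n^c,\qquad c=\frac{1}{3136\ln C}.$$
Apply Lemma 3.3. For $d>255$, pad the points with zeros. ∎

On these instances $\log|X|$ and $\log|\mathcal H|$ are $O(\log n)$. So linear separators in $\mathbb R^{255}$ have no space-efficient scheme, whatever the learner.

## 5 Discussion

### 5.1 Comparison with Related Approaches

The model is due to Ghazi et al. (2023), who give space-efficient schemes for mergeable classes and for point functions. Their general lower bound for tickets shows that the space must grow with $n$, which is compatible with space efficiency.

The closest work is Cherapanamjeri et al. (2025). For realizability testing, they prove a ticketed lower bound of order $n^{1-\epsilon}$ for a specially built class of VC dimension $O(1/\epsilon)$. For halfspaces with $k$ deletions they prove $\Omega(d^{k-1})$, a bound for growing dimension. They also extend their methods to empirical risk minimization, where the output lies in the class. We follow them in drawing all requests from one small set of examples, so that few tickets must encode many bits. Theorem 4.5 differs in applying to halfspaces of constant dimension, to separable inputs only, and to classifiers of any form. Their general ticketed upper bound depends on the star number, which is unbounded for halfspaces, so it does not give Theorem 2.3.

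Several ingredients come from elsewhere:

- Hiding independent bits in convex position, as in Appendix A, is used in the one-way lower bound of Daumé et al. (2012).
- Identity (4.1) is the digit decomposition of lattice cryptography (Micciancio and Peikert, 2012).
- Hiding the exceptional slot resembles private puncturing of pseudorandom functions (Boneh, Lewi and Wu, 2017).
- Class field towers were used to build codes by Lenstra (1986) and Guruswami (2003), and to build point sets in OpenAI's 2026 counterexample to the unit distance conjecture.
- Appendix B uses information dispersal (Rabin, 1989). Its branching argument is related to optimization with few violated constraints (Matoušek, 1995).

### 5.2 Future Extensions

**The critical dimension.** We do not locate the dimension at which space efficiency ends. The cases $4\le d\le6$ remain open for proper schemes, and $4\le d\le254$ for arbitrary ones.

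**The exponents.** For proper schemes, our two bounds differ by a factor of about two in the coefficient of $1/d$. The constant $c$ in Theorem 4.5 is very small, and we have not tried to optimize it.

## Appendix A: Lower Bound for Proper Schemes

*Proof of Theorem 2.4.* Let $r=\lfloor(d-1)/2\rfloor\ge3$. For an integer $q$, let
$$A=\Big\{(2^{j_1},\dots,2^{j_r}):\ j_1,\dots,j_{r-1}\in[q],\ \textstyle\sum_ij_i=0\Big\}.$$
Then $|A|=q^{r-1}$, and each coordinate takes at most $rq$ values. For distinct $a,a'\in A$,
$$\sum_ia_i'/a_i\ge r+\tfrac12.\tag{A.1}$$
To see this, write $a'_i/a_i=2^{\Delta_i}$. The sum minus $r$ equals $\sum_i(2^{\Delta_i}-1-\Delta_i\ln2)$, and all terms are nonnegative. Some $\Delta_i\ge1$ contributes at least $1-\ln2$, and some $\Delta_i\le-1$ contributes at least $\ln2-\frac12$.

**The examples.** Take variables $(\lambda_1,v_1,\lambda_2,v_2)$ with $\lambda_j\in\mathbb R$ and $v_j\in\mathbb R^r$. For each side $j\in\{1,2\}$ and each $a\in A$, define

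- $\mathrm{pin}_j(a)$: the $2r$ inequalities $\pm(v_{j,i}-a_i\lambda_j)\ge0$;
- $\mathrm{cut}_j(a)$: the inequality $\sum_iv_{j,i}/a_i-(r+\frac12)\lambda_j\ge0$.

Each side has at most $2r^2q$ distinct pin inequalities. Replace each inequality $\varphi\ge0$ by $\varphi+\eta(\lambda_1+\lambda_2)>0$ for a small $\eta>0$. Every dataset will also contain $\lambda_1+\lambda_2>0$.

After a generic linear change of variables, each inequality has a nonzero last coefficient. It is then the condition that a halfspace in $\mathbb R^{2r+1}\subseteq\mathbb R^d$ correctly classifies one labeled point. Let $X$ be the set of these points. Fix a strict representative for each halfspace on $X$, so that each output has values $\lambda_1,\lambda_2$. List examples in a fixed order with the cuts last.

Suppose a consistent separator satisfies both $\mathrm{pin}_j(a)$ and $\mathrm{cut}_j(a)$. Scale it so that $\lambda_1+\lambda_2=1$. Combining these inequalities gives, for small enough $\eta$,
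$$\lambda_j<2\eta\Big(1+\sum_i1/a_i\Big)<\tfrac12.\tag{A.2}$$

**The reduction.** For $U_1,U_2\subseteq A$ and $a,b\in A$, let $R(U_1,U_2,a,b)$ contain $\mathrm{pin}_1(a)$, $\mathrm{pin}_2(b)$, and $\mathrm{cut}_j(a')$ for both sides $j$ and all $a'\notin U_j$.

Draw these four objects uniformly, conditioned on $a\in U_1$ and $b\in U_2$. The output of $\mathsf{Learn}(R)$ satisfies one of $\lambda_2\ge\lambda_1$ and $\lambda_1\ge\lambda_2$ with probability at least $1/2$. Assume it is the first; the other case is symmetric.

Now draw $(U_1,a)$ as before, and draw $U_2$ uniformly with no conditioning. Let $S$ contain $\mathrm{pin}_1(a)$, the cuts given by $U_1$ and $U_2$, and all pins of side 2. By (A.1), the vector $(1,a,0,0)$ separates $S$. For each $b\in A$, deleting suitable pins of side 2 leaves $R(U_1,U_2,a,b)$. Guess that $b\in U_2$ if $\mathsf{Unlearn}$ returns a halfspace with $\lambda_2\ge\lambda_1$.

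Given $b\notin U_2$, this guess has probability at most $2\delta$, by (A.2). Given $b\in U_2$, it has probability at least $1/2-\delta$ on average over $b$. The guesses use only $a$, the coins, $\mathsf{aux}$ and at most $2r^2q$ tickets. Lemma 3.2 with $p=1/2$ gives
$$(2r^2q+1)(s+1)=\Omega(q^{r-1}).$$
Both $S$ and $X$ have size $O(q^{r-1})$. Taking $q=\Theta(n^{1/(r-1)})$ yields $s=\Omega(n^{1-1/(r-1)})$. ∎

## Appendix B: Linear Inequalities under Deletions

We prove Lemma 2.1. Each inequality is stored with its position in the input, and each ticket includes its own position. The string $\mathsf{aux}$ holds the input length and the answer to the empty request.

A minimum-norm solution is the minimum-norm point of a flat cut out by at most $r$ boundary hyperplanes. So every point, line and interval below takes $O(1)$ words. In both cases, $\mathsf{Unlearn}$ recovers the exact feasible set on a collection of lines. If the surviving system is feasible, one of these lines contains its optimum.

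### B.1 Three or More Variables

A record of $R$ words can be *dispersed* so that any $j$ tickets determine it, using $O(R/j+1)$ words per ticket. Split the record into polynomials of degree less than $j$ over a field with more than $n$ elements, and give each ticket their values at its own field element.

Fix a power of two $k$, and consider requests with $k/2<|I|\le k$. Let $V$ be the set of optima of all feasible systems obtained by at most $k$ deletions.

**Claim B.1.** *The points of $V$ in a flat $F$ of dimension $j\ge1$ are covered by $(k+1)^{j-1}$ lines.*

*Proof.* The case $j=1$ is clear. Otherwise let $u$ be a point of least norm in $V\cap F$, and cover it by an axis-parallel line. It violates at most $k$ inequalities.

Let $v\ne u$ lie in $V\cap F$. Moving from $v$ toward $u$ strictly decreases the norm. So some inequality that is tight at $v$ is violated by $u$. Its boundary meets $F$ in a flat of dimension $j-1$ that contains $v$. Apply induction to these at most $k$ flats. ∎

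Cover $V$ by $(k+1)^{r-1}$ lines in this way. On each line, an inequality is a lower or an upper bound on the parameter, possibly infinite. List the $k+1$ strongest bounds of each kind in order. This gives $L=2(k+1)^{r-1}$ lists, some possibly shorter or empty. The first survivors in these lists determine the feasible set on every line.

Call an inequality *heavy* if it occurs in more than $L/k$ lists, and *light* otherwise. At most $k(k+1)$ inequalities are heavy. We store two things.

- The ticket of a light inequality holds the next light entry of each list that contains it.
- One record holds the lines, the heavy inequalities, and the first light entry of each list. It is dispersed with threshold $\lceil k/2\rceil$.

This takes $O(L/k+k)=O(k^{r-2})$ words per ticket. $\mathsf{Unlearn}$ decodes the record and follows the pointers to the first light survivor of each list. It also knows all heavy survivors, so it knows the first survivor of each list.

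Do this for all powers of two $k\le k_0$, where $k_0=\Theta(n^{1/(r-1)})$ is a power of two. For larger requests, disperse the whole system with threshold $k_0$. The total is $O(k_0^{r-2}+n/k_0)=O(n^{1-1/(r-1)})$ words. ∎

### B.2 At Most Two Variables

Add dummy variables so that $r=2$. Inequalities with zero normal are handled by storing the number of false ones. Rotate so that no boundary line in the family is vertical. Each remaining inequality is a *floor* $y\ge\ell(x)$ or a *ceiling* $y\le\ell(x)$. We describe the floors; the ceilings are treated symmetrically.

At each $x$, order the floors by height, breaking ties by position. Let $J(c,Q)$ be the set of $x$ at which no member of $Q\setminus\{c\}$ is above $c$. This is an interval, and it equals $J(c,G)$ for some $G\subseteq Q\setminus\{c\}$ with $|G|\le2$.

**Claim B.2.** *The floors can be split into $O(\log n)$ groups, and each floor $c$ can be given a set $G_c$ of at most two guards, so that $J(c,G_c)\subseteq J(c,Q)$ for the group $Q$ of $c$. Each floor guards $O(\log n)$ others.*

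*Proof.* In one phase, process the remaining floors in turn. A floor becomes *busy* once it has been chosen four times in this phase. For $c$, choose at most two floors that define its interval with respect to the remaining floors that are not yet busy.

At the end of the phase, at most half of the remaining floors are busy. The others form a group. They were available throughout the phase, so the required containment holds for each of them. Discard the guard sets chosen for the busy floors, and repeat on those floors. ∎

Let $P(Q)$ be the feasible region of a group $Q$. The *card* of a line records the line and its intersection with every $P(Q)$. We store the following.

- The ticket of $c$ holds the name of its group $Q$ and the interval $J(c,Q)$. It also holds each inequality that $c$ guards, with the card of its boundary line.
- For each feasible union of at most four groups, including the empty union, $\mathsf{aux}$ holds the card of a line through its minimum-norm point.

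This takes $\mathrm{polylog}(n)$ words. After a request, $\mathsf{Unlearn}$ knows the set $W$ of survivors that have a deleted guard, together with their cards.

**Testing a point.** A point $(x,y)$ violates a surviving floor exactly when one of the following holds:

1. It violates a floor in $W$.
2. For some group $Q$ of floors, it lies outside $P(Q)$ and the top member of $Q$ at $x$ survives.

Either condition clearly suffices. Conversely, suppose the top surviving floor $c$ at $x$ is violated. If $c\notin W$, its guards survive, so $x\in J(c,G_c)\subseteq J(c,Q)$ for its group $Q$. Then condition 2 holds.

The intervals on the returned tickets show whether the top member of a group at $x$ was deleted. So $\mathsf{Unlearn}$ can decide feasibility at every point of every line whose card it holds.

**Finding the optimum.** Suppose the optimum $v$ lies on no boundary line of a member of $W$. Near $v$, the feasible region is cut out by at most four inequalities that are tight at $v$. They are among the extreme surviving floors and ceilings immediately to the left and right of $v$.

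None of these tight inequalities is in $W$. Each is therefore also extreme in its own group on the corresponding side of $v$. By continuity, $v$ satisfies that whole group. So $v$ is feasible for a union of at most four groups, and this union contains the inequalities that make $v$ optimal. Hence $v$ is the minimum-norm point of that union, and it lies on a line stored in $\mathsf{aux}$. ∎

## References

- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inform. Process. Lett.*, 1987.
- D. Boneh, K. Lewi, D. Wu. Constraining pseudorandom functions privately. *PKC*, 2017.
- Y. Cao, J. Yang. Towards making systems forget with machine unlearning. *IEEE S&P*, 2015.
- Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
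- H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Protocols for learning classifiers on distributed data. arXiv:1202.6078, 2012.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning–unlearning schemes. *COLT*, 2023.
- E. Golod, I. Shafarevich. On the class field tower. *Izv. Akad. Nauk SSSR*, 1964.
- V. Guruswami. Constructions of codes from number fields. *IEEE Trans. Inform. Theory*, 2003.
- H. W. Lenstra. Codes from algebraic number fields. In *Mathematics and Computer Science II*, 1986.
- J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 1995.
- D. Micciancio, C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.
- N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 1994.
- M. Rabin. Efficient dispersal of information for security, load balancing, and fault tolerance. *J. ACM*, 1989.
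- M. Tsfasman, S. Vlăduţ. Infinite global fields and the generalized Brauer–Siegel theorem. *Mosc. Math. J.*, 2002.
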